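# Wasserstein Power Iterations Track PCA on Log-Concave Gaussian-Kernel Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised ground metric learning alternates Optimal Transport (OT) between the samples and the features of a dataset. With infinite entropic regularization, these power iterations are linear and reduce to Principal Component Analysis (PCA). We prove a quantitative connection with PCA in the absence of any regularization, for Gaussian kernels between two compactly supported log-concave distributions. When started from the latent Euclidean distance, the $t$-th Wasserstein iterate dominates the $t$-th linear iterate. Their mean squared difference is bounded by a band-pass filter of the spectrum, centered on the components that relax in about $t$ steps. The constants depend on neither the dimension, the bandwidth nor the distributions. In the same model, we show that the Wasserstein gap and the spectral gap agree up to a universal factor. When the spectral gap is at most $1/2$, we also bound the dominant Wasserstein singular vectors from above by a principal component distance, up to a similar error. The results transfer to finite datasets in the large-sample limit.

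## 1. Introduction

A nonnegative data matrix $X\in\mathbb R_+^{n\times m}$ describes $n$ samples through $m$ features, for instance cells through genes. Its normalized rows $a_i$ and columns $b_k$ are histograms. Comparing the $a_i$ by OT requires a ground cost between features, and comparing the $b_k$ requires one between samples.

**Wasserstein singular vectors.** Huizing, Cantini and Peyré (2022) proposed to let each cost define the other. Write $W_{\mathbb A}$ for the OT value with ground cost $\mathbb A$, and set
$$\Phi_A(\mathbb A)_{ij}=W_{\mathbb A}(a_i,a_j),\qquad \Phi_B(\mathbb B)_{k\ell}=W_{\mathbb B}(b_k,b_\ell),\qquad \Phi=\Phi_A\circ\Phi_B .$$
Up to normalization, their power iterations are the iterates of $\Phi$. Their singular vectors solve $\Phi(\mathbb B)=\Lambda\mathbb B$, where $\Lambda$ is the product of the two singular values.

**From infinite to zero regularization.** The same authors replace OT by a Sinkhorn divergence with parameter $\varepsilon$, and show that the limit $\varepsilon=\infty$ gives PCA. In that limit, with a squared Euclidean cost, two histograms are compared through their means only. At $\varepsilon=0$, transport also charges for differences of shape, and each iteration feeds these charges into the next. It is therefore natural to ask how much of the learned metric is explained by PCA.

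In general the two can be unrelated. Let $X$ be the incidence matrix of a projective plane of order $q$. The discrete metric is a singular vector with $\Lambda=q^2/(q+1)^2$, which tends to $1$. The nontrivial squared singular values of the normalized matrix all equal $q/(q+1)^2$, which tends to $0$. This paper shows that convex latent geometry excludes such behavior, across the whole spectrum and in every dimension.

### 1.1. Previous works

**Ground metric learning.** Völlering (2017) studied eigenvectors of the Wasserstein map of a Markov chain, and raised the question of what they encode. The theory in Huizing et al. (2022), Lins (2022) and Auffenberg et al. (2025) mainly concerns existence, uniqueness and convergence, as does that of Li and Münch (2024) for a related curvature flow. The linear iterations are the reciprocal averaging of Hill (1973). The lower bound of OT by the distance between means is classical; see Kusner et al. (2015).

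**Contraction and spectral gap.** Wasserstein contraction of a reversible chain implies a spectral gap (Ollivier, 2009). For one-dimensional diffusions, a suitable metric makes this implication sharp (Chen and Wang, 1997). Arnaudon et al. (2016) discuss the difficulty in higher dimension. Couplings can miss the spectral rate (Burdzy and Kendall, 2000), even by an exponential factor (Kumar and Ramesh, 2001).

**Log-concave sampling.** Our model is related to the proximal sampler, which contracts the Euclidean Wasserstein distance under strong convexity (Chen et al., 2022). Monmarché (2026) studies contraction for diffusions without global dissipativity. Klartag and Putterman (2023) analyze the spectrum of log-concave measures under Gaussian smoothing. Mikulincer and Shenfeld (2024) bound the derivative of a transport map on average. These works control rates, eigenvalues or Lipschitz constants. Our main result identifies the iterated distance itself, up to an explicit error.

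**Techniques.** Our energy is a discrete analogue of the Witten Laplacian on vector fields (Helffer and Sjöstrand, 1994). We also borrow the ideas of a sector condition (Varadhan, 1995), of weak Poincaré inequalities (Röckner and Wang, 2001), and of dyadic truncation (Bakry et al., 1995). The versions needed here are proved in full.

### 1.2. Contributions

All results concern the log-concave Gaussian-kernel model of Section 2, without regularization.

The main contribution is Theorem 2.2. It compares Wasserstein and linear iterations from the Euclidean initialization, in mean square and at every step. Corollary 2.3 gives conditions under which the Wasserstein iterations compute a principal projection.

Section 3 treats quantities that do not depend on the initialization. Theorem 3.1 determines the best contraction rate up to a universal factor in the gap. Theorem 3.2 gives an upper bound on singular vectors, and Theorem 3.3 transfers the results to large finite datasets. Section 4 develops the common tool, a bound on how fast random transport maps can rotate a vector field.

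### Notations

The letters $C,c$ denote positive universal constants, which may change from line to line. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the associated $L^2$ norms, and $\preceq$ for the order on symmetric matrices. Brackets between fields denote the $L^2$ inner product. The Jacobian of $F$ is $DF$.

## 2. Power Iterations on Log-Concave Data

### 2.1. The model

**Gaussian-kernel data.** Let $\alpha,\beta$ be probability measures on $\mathbb R^d$ with log-concave densities and compact supports $K,K'$. Uniform measures on two arbitrary convex bodies are an example. We assume no smoothness, symmetry or strong convexity. The dataset is the probability measure
$$\pi(dx,dy)\propto e^{-|x-y|^2/2}\,\alpha(dx)\,\beta(dy).$$
It is the population version of the matrix $X_{ik}=e^{-|x_i-y_k|^2/2}$, with $x_i\sim\alpha$ and $y_k\sim\beta$. Dilations preserve the assumptions, so the unit bandwidth is only a choice of units.

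The histograms are the conditional laws $a_x=\pi(dy\,|\,x)$ and $b_y=\pi(dx\,|\,y)$, which are defined for all $x,y\in\mathbb R^d$. The map $\Phi$ acts on continuous costs on $K\times K$, and is monotone and positively homogeneous. Let $\mu$ be the first marginal of $\pi$. For a function of two samples, $\mathbb E$ denotes the average under $\mu\otimes\mu$.

**Principal components.** The operators $Af(x)=\int f\,da_x$ and $Bg(y)=\int g\,db_y$ are adjoint. Hence $P=AB$ is self-adjoint and positive semidefinite on $L^2(\mu)$. Its kernel lies between two positive constants, and it is injective because the Gaussian kernel is. It thus has an orthonormal eigenbasis $u_0=1,u_1,u_2,\dots$ with eigenvalues $1>\sigma_1^2\ge\sigma_2^2\ge\dots>0$. The $u_j$ are the principal components of the dataset, with the weighting of correspondence analysis. For $j\geq1$, set
$$\gamma_j=1-\sigma_j^2,\qquad z_j=\int x\,u_j(x)\,d\mu(x),\qquad w_j=|z_j|^2 .$$
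Component $j$ relaxes in about $1/\gamma_j$ steps. It carries the part $w_j$ of the latent variance $\sum_j w_j$.

**Three sequences of costs.** Let $\mathbb B_0(x,x')=|x-x'|$, and define
$$\mathbb B_t=\Phi^t(\mathbb B_0),\qquad \mathbb Q_t=\Phi^t(\mathbb B_0^2),\qquad \mathbb L_t(x,x')=\Big|\sum_{j\ge1}\sigma_j^{2t}\big(u_j(x)-u_j(x')\big)z_j\Big| .$$
Equivalently, $\mathbb L_t(x,x')=|m_t(x)-m_t(x')|$ with $m_t=P^t\mathrm{id}$. By the formula in Section 4.2 of Huizing et al. (2022), $\mathbb L_t^2$ is the $t$-th iterate of $\mathbb B_0^2$ at $\varepsilon=\infty$. The cost $\mathbb Q_t$ is its counterpart at $\varepsilon=0$.

**Proposition 2.1.** *One has $\mathbb L_t\le\mathbb B_t\le\sqrt{\mathbb Q_t}$. In particular, $(\mathbb B_t-\mathbb L_t)^2\le\mathbb Q_t-\mathbb L_t^2$.*

*Proof.* By Jensen's inequality, the cost $\mathbb A(y,y')=|F(y)-F(y')|$ satisfies $W_{\mathbb A}(a,a')\ge|\int F\,d(a-a')|$. Likewise, every nonnegative cost satisfies $W_{\mathbb A}^2\le W_{\mathbb A^2}$. Apply both facts at each half-step and use monotonicity. ∎

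### 2.2. Connection with PCA when $\varepsilon=0$

The main result is proved in Appendix A.

**Theorem 2.2.** *There are universal constants $C,c>0$ such that, for every dimension $d$, all compactly supported log-concave densities $\alpha,\beta$, and every integer $t\ge1$,*
$$\mathbb E(\mathbb B_t-\mathbb L_t)^2\;\le\;\mathbb E(\mathbb Q_t-\mathbb L_t^2)\;\le\;C\sum_{j\ge1}w_j\,\kappa(t\gamma_j),\tag{1}$$
*where*
$$\kappa(s)=s\,\log^2(2+1/s)\,e^{-cs^{1/3}} .$$

The filter $\kappa$ vanishes at both ends. Its decay at infinity says that transport forgets the components that the linear iterations have already erased. Its decay at zero says that transport adds little to the components that they still preserve. For comparison, $\mathbb E\,\mathbb L_t^2=2\sum_jw_j\sigma_j^{4t}$.

Since $\sum_i\kappa(2^is)$ is bounded uniformly in $s$, the errors are also summable over all scales:
$$\sum_{i\ge0}\mathbb E(\mathbb B_{2^i}-\mathbb L_{2^i})^2\le C\,\mathbb E\,\mathbb B_0^2 .$$

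**Principal projections.** Fix $0<a<b\le1$. Let $w_{\rm low}$, $w_{\rm mid}$ and $w_{\rm high}$ be the sums of the $w_j$ over $\gamma_j\le a$, over $a<\gamma_j<b$ and over $\gamma_j\ge b$. Define
$$\mathbb L^{a}(x,x')=\Big|\sum_{\gamma_j\le a}\big(u_j(x)-u_j(x')\big)z_j\Big| .$$

**Corollary 2.3.** *In the model of Section 2.1, for $1/b\le t\le1/a$,*
$$\mathbb E(\mathbb B_t-\mathbb L^{a})^2\le C\Big(\sqrt{at}\;w_{\rm low}+w_{\rm mid}+e^{-c(bt)^{1/3}}w_{\rm high}\Big).$$

*Proof.* After decreasing $c$, one has $\kappa(s)\le C\min(\sqrt s,e^{-cs^{1/3}})$. Moreover,
$$\mathbb E(\mathbb L_t-\mathbb L^a)^2\le2\sum_jw_j\big(\sigma_j^{2t}-\mathbf 1_{\gamma_j\le a}\big)^2,\qquad 1-t\gamma_j\le\sigma_j^{2t}\le e^{-t\gamma_j}.$$
Combine these bounds with (1). ∎

### 2.3. Illustration on a signal hidden in noise

Let $\alpha=\beta$ be uniform on the product of a planar disc of large radius $L$ and the cube $[0,1]^N$, with $N=L^{10}$. The initial distance is of order $\sqrt N$ and is almost entirely due to the cube.

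The operator $P$ is a tensor product, so the weights of the factors add up. Let $b$ be the spectral gap of the unit interval factor, and let $a=1/L$. The disc has variance of order $L^2$, and its weights satisfy $\sum_jw_j\gamma_j\le2$ by (8) below. Hence $w_{\rm low}\asymp L^2$, $w_{\rm mid}\le2L$ and $w_{\rm high}\le N+2L$. After $t=\lceil C\log^3L\rceil$ iterations, Corollary 2.3 gives
$$\frac{\mathbb E(\mathbb B_t-\mathbb L^a)^2}{\mathbb E(\mathbb L^a)^2}\le C\sqrt{\frac{\log^3L}{L}} .$$
The iterations have removed the $N$ noise coordinates and kept the planar geometry. The product structure only served to estimate the weights.

## 3. Singular Values and Singular Vectors

For $t\gg1/\gamma_1$, the bound (1) no longer gives a small relative error. This section describes what the method yields in the long run.

**Singular values.** The following theorem is proved in Appendix B.

**Theorem 3.1.** *In the model of Section 2.1, there is a continuous distance $\rho\ge\mathbb B_0$ on $K$ such that $\Phi(\rho)\le(1-c\gamma_1)\rho$. No such distance achieves a factor smaller than $1-\gamma_1$.*

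**Singular vectors.** The next result, proved in Appendix C, applies to arbitrary initializations and to fixed points. It is an upper bound only.

**Theorem 3.2.** *In the model of Section 2.1, let $\mathbb B$ be a continuous cost with values in $[0,1]$ that vanishes on the diagonal. Then*
$$\Phi^{s+t}(\mathbb B)\le\frac{\mathbb B_t}{\sqrt{4\pi s}}\qquad(s\ge1,\ t\ge0).$$
*Suppose moreover that $\gamma_1\le1/2$ and that $\Phi(\mathbb B)=\Lambda\mathbb B$ with $\Lambda\ge\sigma_1^2$. Then, for $1\le t\le1/\gamma_1$,*
$$\mathbb E\big(\mathbb B-10\sqrt{\gamma_1}\,\mathbb L_t\big)_+^2\le C\gamma_1\sum_jw_j\,\kappa(t\gamma_j).\tag{2}$$

In the example of Section 2.3, $\gamma_1\le C/L^2$, and the right-hand side of (2) tends to zero. Up to a vanishing error, every such singular vector is thus bounded by a distance between planar coordinates.

**Finite datasets.** Draw independent points $x_i\sim\alpha$ and $y_k\sim\beta$, and set $X_{ik}=e^{-|x_i-y_k|^2/2}$. Hats denote the objects of Section 2.1 built from the empirical measures. Define
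$$\hat\Lambda=\inf\{r:\ \hat\Phi(\mathbb B)\le r\mathbb B\text{ for some distance matrix }\mathbb B\}.$$
Any two distance matrices are within constant factors of each other. By iteration, a singular vector that is a true distance therefore has eigenvalue $\hat\Lambda$.

**Theorem 3.3.** *For these datasets, the following hold almost surely as $n,m\to\infty$.*

1. *For each fixed $t$, the empirical version of (1) eventually holds, with $2C$ in place of $C$.*
2. *Eventually, $c\,(1-\hat\sigma_1^2)\le1-\hat\Lambda\le1-\hat\sigma_1^2$.*
3. *Let $\hat{\mathbb B}$ be pseudo-distance matrices with $\hat\Phi(\hat{\mathbb B})=\hat\Lambda\hat{\mathbb B}$ and $\|\hat{\mathbb B}\|_\infty=1$. They have extensions to $K\times K$ that are relatively compact for uniform convergence. Every limit $\mathbb B$ satisfies $\|\mathbb B\|_\infty=1$ and $\Phi(\mathbb B)=\Lambda\mathbb B$ for some $\Lambda\ge\sigma_1^2$.*

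The proof is in Appendix D. It gives no bound on the required sample size, which may depend on $d$, $\alpha$ and $\beta$.

## 4. Random Transport Maps

We use two classical facts, both found in Brascamp and Lieb (1976). First, convolution preserves log-concavity (Prékopa's theorem). Second, a probability density equal to $e^{-|x|^2/2}$ times a log-concave function satisfies $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. This applies to every $a_x$ and $b_y$. In particular, their covariance matrices $\Sigma^A_x$ and $\Sigma^B_y$ are at most $I$.

### 4.1. Coupling all histograms at once

**Proposition 4.1.** *There is a random $1$-Lipschitz map $S^A:\mathbb R^d\to K'$ with $S^A(x)\sim a_x$ for every $x$. For almost every $x$, the Jacobian $J=DS^A(x)$ exists almost surely and satisfies*
$$\mathbb EJ=\Sigma_x^A,\qquad \mathbb EJ^\top J\preceq\Sigma^A_x,\qquad \mathbb E(I-J)^\top(I-J)\preceq I-\Sigma_x^A.\tag{3}$$
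*The same holds for a map $S^B:\mathbb R^d\to K$ with $S^B(y)\sim b_y$.*

*Proof.* Suppose first that $\beta=e^{-V}$, with $V$ smooth and convex on $\mathbb R^d$ and $\nabla V$ Lipschitz. Using one Brownian motion $W$ for all $x$, solve
$$dY^x_s=-\big(\nabla V(Y_s^x)+Y_s^x-x\big)ds+\sqrt2\,dW_s,\qquad Y_0^x=0 .$$
The law of $Y_s^x$ tends to $a_x$. The difference $\Delta_s=Y_s^x-Y_s^{x'}$ satisfies
$$\tfrac12\tfrac{d}{ds}|\Delta_s|^2\le-|\Delta_s|^2+\langle\Delta_s,x-x'\rangle .$$
Thus $|\Delta_s|\le|x-x'|$. Choose $s$ uniformly in $[0,n]$ and integrate the inequality. The random map $S(x)=Y_s^x$ then satisfies
$$\mathbb E|S(x)-S(x')|^2\le\mathbb E\langle S(x)-S(x'),x-x'\rangle.\tag{4}$$

Random $1$-Lipschitz maps are tight for locally uniform convergence when their values at $0$ are tight. Inequality (4) passes to weak limits, since its integrands are bounded. Let $n\to\infty$ along a subsequence. For general $\beta$, apply this construction to $\beta*\mathcal N(0,\eta I)$ and take a further limit as $\eta\to0$. The limit has the required marginals, and takes values in $K'$ by continuity.

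Differentiability follows from the theorems of Rademacher and Fubini. The derivative of $x\mapsto\int y\,da_x$ is $\Sigma_x^A$, which gives the first claim in (3). The second follows from (4) as $x'\to x$, by dominated convergence. The third follows from the first two. ∎

**The Jacobian process.** Let $S_t$ be the composition of $t$ independent copies of $S^B\circ S^A$, where $S^A$ and $S^B$ are independent. Take an independent $X_0\sim\mu$, and set
$$X_t=S_t(X_0),\qquad J_t=DS_t(X_0),\qquad \bar J_t(x)=\mathbb E[J_t\,|\,X_0=x]=Dm_t(x).$$
The chain $(X_t)$ is stationary and reversible, with kernel $P$. Each map is evaluated at an independent point that has a density, so the chain rule holds almost surely. For the first step we write $Y=S^A(X_0)$ and $J_1=J^BJ^A$. Both $(X_0,Y)$ and $(X_1,Y)$ have law $\pi$.

On square-integrable vector fields $v$ and symmetric matrix fields $M$, define
$$Tv(x)=\mathbb E[J_1^\top v(X_1)\,|\,X_0=x],\qquad UM(x)=\mathbb E[J_1^\top M(X_1)J_1\,|\,X_0=x].$$
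These are contractions. Their $t$-th powers are given by the same formulas with $(J_t,X_t)$. The adjoint of $U$ is
$$U^*M(x)=\mathbb E[J_1M(X_0)J_1^\top\,|\,X_1=x].$$
Both $U$ and $U^*$ preserve the conditions $M\succeq0$ and $M\preceq I$. They do not increase the mean trace of a positive semidefinite field.

### 4.2. Energy estimates

Let $H(x)=(I-\Sigma_x^A)+\int(I-\Sigma_y^B)\,da_x(y)$, so that $0\preceq H\preceq2I$. The *energy* of a vector or matrix field is
$$\mathcal E(M)=\|M(X_1)-M(X_0)\|^2+\|H^{1/2}M\|^2 .$$
Its square root is a seminorm, and $\mathcal E(M)\le6\|M\|^2$.

**Lemma 4.2 (Dissipation).** *For $R\in\{T,U,U^*\}$, one has $\mathcal E(M)\le C\big(\|M\|^2-\|RM\|^2\big)$.*

*Proof.* Take $R=U$, and write $M'=UM$ and $\delta=\|M\|^2-\|M'\|^2$. Let $N(y)=\mathbb E[J^{B\top}M(X_1)J^B\,|\,Y=y]$. Then $M'(X_0)=\mathbb E[J^{A\top}N(Y)J^A\,|\,X_0]$, so $\|M'\|\le\|N\|\le\|M\|$. Expanding the square gives, with $N=N(Y)$,
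$$\|M\|^2-\|N\|^2=\|M(X_1)-J^BNJ^{B\top}\|^2+\big(\|N\|^2-\|J^BNJ^{B\top}\|^2\big).$$
Both terms are nonnegative, hence at most $\delta$. Since $\|J^BNJ^{B\top}\|\le\|J^BN\|$, (3) yields
$$\|(I-J^B)N\|^2\le\|(I-\Sigma^B_Y)^{1/2}N\|^2\le\delta .$$
As $N$ is symmetric, $\|J^BNJ^{B\top}-N\|\le2\|(I-J^B)N\|$. Therefore $\|M(X_1)-N(Y)\|\le3\sqrt\delta$. By equality in law, the same bound holds with $X_0$ in place of $X_1$.

The same argument for the other half-step gives
$$\|(I-\Sigma^A)^{1/2}M'\|\le\sqrt\delta,\qquad\|N(Y)-M'(X_0)\|\le3\sqrt\delta .$$
In particular, $\|M-M'\|\le6\sqrt\delta$. The triangle inequality now gives
$$\|M(X_1)-M(X_0)\|\le6\sqrt\delta,\quad\|(I-\Sigma_Y^B)^{1/2}M(X_0)\|\le4\sqrt\delta,\quad\|(I-\Sigma^A)^{1/2}M\|\le7\sqrt\delta .$$
Thus $\mathcal E(M)\le101\,\delta$. The proof for $T$ is the same, with the right-hand Jacobian factors removed.

For $U^*$, let $\delta^*=\|M\|^2-\|U^*M\|^2$, $Z=U^*M$ and $Q=UU^*$. Since $0\le Q\le I$, both $Q-Q^2$ and $(I-Q)^2$ are at most $I-Q$. Hence $\|Z\|^2-\|UZ\|^2\le\delta^*$ and $\|M-UZ\|^2\le\delta^*$. The first case gives $\mathcal E(Z)\le C\delta^*$ and $\|M-Z\|\le7\sqrt{\delta^*}$. It follows that $\mathcal E(M)\le C\delta^*$. ∎

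A long product of contractions can turn a vector through a large angle while barely shortening it. The next lemma limits this effect. Its linear dependence on $t$ is essential: adding up one-step errors would give $t^2$.

**Lemma 4.3 (Slow rotation).** *For every vector or matrix field $M$ and every $t\ge1$,*
$$\|(J_t-I)M(X_0)\|^2\le C\,t\,\mathcal E(M).\tag{5}$$

*Proof.* By summing over columns, it suffices to treat a vector field $v$. We first show that, for all vector fields $v,v'$,
$$|\langle v,(I-T)v'\rangle|\le C\sqrt{\mathcal E(v)\,\mathcal E(v')}.\tag{6}$$
Write $v_i=v(X_i)$ and $v_i'=v'(X_i)$. By reversibility,
$$\langle v,(I-T)v'\rangle=\tfrac12\mathbb E\langle v_0-v_1,v'_0-v'_1\rangle+\mathbb E\langle(I-J_1)v_0,v'_1-v'_0\rangle+\mathbb E\langle(I-J_1)v_0,v'_0\rangle .$$
The first term is bounded by Cauchy–Schwarz. For the second, the identity $I-J_1=(I-J^B)+J^B(I-J^A)$ and (3) give $\|(I-J_1)v_0\|\le2\|H^{1/2}v\|$. For the third, (3) gives
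$$\mathbb E[I-J_1\,|\,X_0]=H(X_0)-\mathbb E\big[(I-\Sigma_Y^B)(I-J^A)\,\big|\,X_0\big].$$
The matrix $I-\Sigma_Y^B$ is symmetric and dominates its square. The third term is therefore at most $2\|H^{1/2}v\|\,\|H^{1/2}v'\|$ in absolute value. This proves (6).

Now let $\zeta=\langle v,(I-T^t)v\rangle\ge0$. By Lemma 4.2,
$$\sum_{s<t}\mathcal E(T^sv)\le C\big(\|v\|^2-\|T^tv\|^2\big)\le2C\zeta .$$
By (6) and Cauchy–Schwarz,
$$\zeta=\sum_{s<t}\langle v,(I-T)T^sv\rangle\le C\sqrt{t\,\mathcal E(v)\,\zeta},$$
so $\zeta\le Ct\,\mathcal E(v)$. Since $J_t$ is a contraction, $\|J_tv(X_0)-v(X_t)\|^2\le2\zeta$. Finally, $I-P^t\le t(I-P)$ gives $\|v(X_t)-v(X_0)\|^2\le t\,\mathcal E(v)$. The triangle inequality concludes. ∎

**Lemma 4.4 (Comparison with the linear iterations).** *For every matrix field $M$, every $t\geq 1$ and every $\theta\in\mathbb R^d$,*
$$\|M\|\le\|\bar J_t^\top M\|+C\sqrt{t\,\mathcal E(M)},\tag{7}$$
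$$\|\bar J_t^\top\theta\|^2\le\sum_j\langle\theta,z_j\rangle^2\gamma_je^{-t\gamma_j},\qquad\sum_j\langle\theta,z_j\rangle^2\gamma_j=\mathbb E\langle\theta,\Sigma_Y^B\theta\rangle\le|\theta|^2 .\tag{8}$$

*Proof.* Write $\|M\|^2=\langle\bar J_t^\top M,M\rangle+\langle M,(I-\bar J_t)M\rangle$. Jensen's inequality and (5) give (7).

Next, $\nabla Af(x)=\operatorname{Cov}_{a_x}(f,y)$ and $\Sigma_x^A\preceq I$, so $|\nabla Af(x)|^2\le\operatorname{Var}_{a_x}f$. Integrating gives $\|\nabla Af\|^2\le\|f\|^2-\|Af\|^2$. Take $f=BP^{t-1}g$ with $g(x)=\langle\theta,x\rangle$. The left-hand side is $\|\bar J_t^\top\theta\|^2$, and the right-hand side is $\sum_j\langle\theta,z_j\rangle^2\gamma_j(1-\gamma_j)^{2t-1}$. For the identity in (8), both sides equal $\|g\|^2-\|Bg\|^2$. ∎

**Lemma 4.5 (From Jacobians to distances).** *Let $N_s=(U^*)^sI$. Every Lipschitz map $F:\mathbb R^d\to\mathbb R^d$ satisfies*
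$$\iint|F(x)-F(x')|^2\,d\mu\,d\mu\le4\sum_{s\ge0}\langle DF^\top DF,N_s\rangle .$$

*Proof.* The left-hand side equals $2\sum_{s\ge0}(\|P^sF\|^2-\|P^{s+1}F\|^2)$. Since $I-P^2\le2(I-P)$, the Poincaré inequality for $b_y$ gives
$$\|g\|^2-\|Pg\|^2\le2\,\mathbb E\operatorname{Var}_{b_Y}g\le2\|Dg\|^2 .$$
Apply this to $g=P^sF$. By the chain rule and Jensen's inequality,
$$\|DP^sF\|^2\le\mathbb E|DF(X_s)J_s|^2=\langle DF^\top DF,N_s\rangle.\qquad∎$$

## 5. Conclusion and Perspectives

On log-concave Gaussian-kernel data, and from the Euclidean initialization, the two ends of the Sinkhorn family act alike. After $t$ steps, both have removed the components that relax much faster than $t$ and kept those that relax much more slowly. Their mean-square discrepancy is controlled by the transition band, with no dependence on the dimension.

Several questions remain. We do not claim that the exponent $1/3$ or the logarithm in $\kappa$ is optimal. We have no two-sided description of the singular vectors, and no finite-sample rates. Intermediate values of $\varepsilon$ and mixtures of log-concave populations, such as several cell types, are natural next cases.

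## References

- Arnaudon, M., Bonnefont, M., and Joulin, A. Intertwinings and generalized Brascamp–Lieb inequalities. arXiv:1602.03836, 2016.
- Auffenberg, J., Bresch, J., Melnyk, O., and Steidl, G. Unsupervised ground metric learning. arXiv:2507.13094, 2025.
- Bakry, D., Coulhon, T., Ledoux, M., and Saloff-Coste, L. Sobolev inequalities in disguise. *Indiana Univ. Math. J.*, 1995.
- Brascamp, H. J. and Lieb, E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- Burdzy, K. and Kendall, W. S. Efficient Markovian couplings: examples and counterexamples. *Ann. Appl. Probab.*, 2000.
- Chen, M.-F. and Wang, F.-Y. Estimation of spectral gap for elliptic operators. *Trans. Amer. Math. Soc.*, 1997.
- Chen, Y., Chewi, S., Salim, A., and Wibisono, A. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
- Helffer, B. and Sjöstrand, J. On the correlation for Kac-like models in the convex case. *J. Stat. Phys.*, 1994.
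- Hill, M. O. Reciprocal averaging: an eigenvector method of ordination. *J. Ecology*, 1973.
- Huizing, G.-J., Cantini, L., and Peyré, G. Unsupervised ground metric learning using Wasserstein singular vectors. *ICML*, 2022. arXiv:2102.06278.
- Klartag, B. and Putterman, E. Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse Math.*, 2023.
- Kumar, V. S. A. and Ramesh, H. Coupling vs. conductance for the Jerrum–Sinclair chain. *Random Structures Algorithms*, 2001.
- Kusner, M., Sun, Y., Kolkin, N., and Weinberger, K. From word embeddings to document distances. *ICML*, 2015.
- Li, R. and Münch, F. The convergence and uniqueness of a discrete-time nonlinear Markov chain. arXiv:2407.00314, 2024.
- Lindvall, T. and Rogers, L. C. G. Coupling of multidimensional diffusions by reflection. *Ann. Probab.*, 1986.
- Lins, B. Convergence of iterates in nonlinear Perron–Frobenius theory. arXiv:2207.14098, 2022.
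- Mikulincer, D. and Shenfeld, Y. The Brownian transport map. *Probab. Theory Related Fields*, 2024.
- Monmarché, P. Long-time $L^p$ Wasserstein contraction for diffusion processes without global dissipativity. arXiv:2603.00773, 2026.
- Ollivier, Y. Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.*, 2009.
- Röckner, M. and Wang, F.-Y. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.*, 2001.
- Varadhan, S. R. S. Self diffusion of a tagged particle in equilibrium for asymmetric mean zero random walk with simple exclusion. *Ann. Inst. H. Poincaré Probab. Statist.*, 1995.
- Völlering, F. Constant curvature metrics for Markov chains. arXiv:1712.02762, 2017.

## A. Proof of Theorem 2.2 (Connection with PCA)

Set
$$G(t)=\mathbb E|J_t|^2=\langle I,U^tI\rangle=\mathbb E\operatorname{tr}N_t,\qquad F(k)=\sum_jw_j\gamma_je^{-k\gamma_j}.$$
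Summing (8) over an orthonormal basis gives $\|\bar J_k\|^2\le F(k)$ for $k\ge1$. By (3) and (8),
$$G(1)\le\mathbb E|J^B|^2\le\mathbb E\operatorname{tr}\Sigma_Y^B=F(0).$$

**Step 1: fast components are forgotten.** We show that
$$G(t)\le C\sum_jw_j\gamma_j\,e^{-c(t\gamma_j)^{1/3}}\qquad(t\ge1).\tag{9}$$
Let $R$ be $U$ or $U^*$, and let $y_s=\|R^sI\|^2$. This sequence is nonincreasing. Since $0\preceq R^sI\preceq I$, we have $y_1\le G(1)\le F(0)$ and $\|\bar J_k^\top R^sI\|^2\le F(k)$. Inequality (7) and Lemma 4.2 give a universal $C_0\ge1$ such that
$$y_s\le2F(k)+C_0k\,(y_s-y_{s+1})\qquad(k\ge1).$$
Equivalently, $y_{s+1}-2F(k)\le\big(1-\frac1{C_0k}\big)\big(y_s-2F(k)\big)$. Hence
$$y_{s+n}\le2F(k)+e^{-n/(C_0k)}\,y_s\qquad(n\ge0).\tag{10}$$

Let $p=\lfloor\log_2t\rfloor$. Starting at time $1$, apply (10) successively for $l=0,\dots,p$, with $k=2^l$ and $n_l=\lfloor\frac14\sqrt{t2^l}\rfloor$. We have $\sum_ln_l<t$, so the final time is at most $t$. Unroll the recursion, and keep in each term only the first contraction factor that follows it. This gives
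$$y_t\le2F(2^p)+C\sum_{l=0}^pF\big(\lfloor2^{l-1}\rfloor\big)\,e^{-c_1\sqrt{t/2^l}}$$
for a universal $c_1>0$.

Consider one component, with $\gamma=\gamma_j\le1$, and put $r_l=t/2^l\ge1$. Then $e^{-\gamma\lfloor2^{l-1}\rfloor}\le Ce^{-t\gamma/(2r_l)}$. By distinguishing whether $r_l\le(t\gamma)^{2/3}$, we get
$$\frac{t\gamma}{2r_l}+\frac{c_1}2\sqrt{r_l}\ge c\,(t\gamma)^{1/3}.$$
Also, $\sum_le^{-c_1\sqrt{r_l}/2}\le C$ and $e^{-2^p\gamma}\le Ce^{-c(t\gamma)^{1/3}}$. So $y_t$ obeys the bound in (9), for both choices of $R$. For $t\geq2$, apply Cauchy–Schwarz to
$$G(t)=\big\langle(U^*)^{\lfloor t/2\rfloor}I,\;U^{\lceil t/2\rceil}I\big\rangle .$$
For $t=1$, use $G(1)\le F(0)$. This proves (9).

**Step 2: reduction to the fluctuations of the Jacobian.** The random maps provide admissible couplings at every half-step. By induction, with expectations taken over the maps,
$$\mathbb Q_t(x,x')\le\mathbb E|S_t(x)-S_t(x')|^2=\mathbb L_t(x,x')^2+\mathbb E\big|(S_t-m_t)(x)-(S_t-m_t)(x')\big|^2 .$$
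Apply Lemma 4.5 to each realization of $S_t-m_t$ and average. We obtain
$$\mathbb E(\mathbb Q_t-\mathbb L_t^2)\le4\sum_{s\ge0}\langle\Gamma,N_s\rangle,\qquad\Gamma(x)=\mathbb E\big[(J_t-\bar J_t)^\top(J_t-\bar J_t)\,\big|\,X_0=x\big].\tag{11}$$
The field $\Gamma$ is positive semidefinite. A conditional mean minimizes the mean squared error, so Lemma 4.3 gives, for every bounded symmetric field $Z$,
$$\langle\Gamma,I\rangle\le G(t),\qquad\langle\Gamma,Z^2\rangle\le\|(J_t-I)Z(X_0)\|^2\le Ct\,\mathcal E(Z).\tag{12}$$

**Step 3: truncation.** Inequality (12) controls squares, whereas (11) is linear in $N_s$. We bridge the two by truncating eigenvalues. For $N\succeq0$ and $\eta>0$, let $N\wedge\eta$ be obtained by replacing each eigenvalue by its minimum with $\eta$. We claim that
$$\sum_{s\ge k}\mathcal E(N_s\wedge\eta)\le C\eta\,G(k).\tag{13}$$

Let $Z=N\wedge\eta$. Since $Z(N-Z)=\eta(N-Z)$, we may define
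$$\Psi(N)=\langle Z,N\rangle-\tfrac12\|Z\|^2=\tfrac12\|Z\|^2+\eta\,\mathbb E\operatorname{tr}(N-Z).$$
Then $0\le\Psi(N)\le\eta\,\mathbb E\operatorname{tr}N$. Let $Z'=(U^*N)\wedge\eta$. Using $Z'\preceq\eta I$ and $N-Z\succeq0$,
$$\begin{aligned}\Psi(U^*N)&=\langle Z',U^*Z\rangle-\tfrac12\|Z'\|^2+\langle Z',U^*(N-Z)\rangle\\&\le\tfrac12\|U^*Z\|^2+\eta\,\mathbb E\operatorname{tr}(N-Z)\\&=\Psi(N)-\tfrac12\big(\|Z\|^2-\|U^*Z\|^2\big).\end{aligned}$$
By Lemma 4.2, $\mathcal E(N_s\wedge\eta)\le C\big(\Psi(N_s)-\Psi(N_{s+1})\big)$. Summing over $s\geq k$ proves (13).

**Step 4: summation over scales.** Since $N_s\preceq I$, the terms $s<t$ in (11) sum to at most $tG(t)$. For $i\ge0$ and $z\in[0,1]$,
$$z\le4^{-i}+2\sum_{l=1}^{2i}2^l\,(z\wedge2^{-l})^2 .$$
Indeed, if $z>4^{-i}$, the term with $2^{-l}<z\le2^{1-l}$ is already at least $z$. By functional calculus, the same inequality holds for $N_s$ in the order $\preceq$. Together with (12) and (13), it gives
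$$\sum_{2^it\le s<2^{i+1}t}\langle\Gamma,N_s\rangle\le2^{-i}\,t\,G(t)+C\,i\,t\,G(2^it).$$
Sum over $i$ and apply (9):
$$\mathbb E(\mathbb Q_t-\mathbb L_t^2)\le Ct\sum_{i\ge0}(1+i)\,G(2^it)\le C\sum_jw_j\,t\gamma_j\sum_{i\ge0}(1+i)\,e^{-c(2^it\gamma_j)^{1/3}} .$$
For $s>0$,
$$\sum_{i\geq0}(1+i)\,e^{-c(2^is)^{1/3}}\le C\log^2(2+1/s)\,e^{-(c/2)s^{1/3}},$$
as one sees by factoring out $e^{-(c/2)s^{1/3}}$ and splitting the sum at $2^is=1$. This proves the second inequality in (1). The first is Proposition 2.1. ∎

## B. Proof of Theorem 3.1 (Singular Values)

Let $\gamma=\gamma_1$ and $k=\lceil2/\gamma\rceil$. Let $M$ be a symmetric field with mean $\bar M$. The spectral gap gives $\|M-\bar M\|^2\le\mathcal E(M)/(2\gamma)$. Applying (8) to the columns of $\bar M$ gives $\|\bar J_k^\top\bar M\|\le e^{-1}|\bar M|\le\frac12\|M\|$. Since $\bar J_k$ is pointwise a contraction, (7) yields
$$\|M\|\le\tfrac12\|M\|+C\sqrt{\mathcal E(M)/\gamma}.$$
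By Lemma 4.2, the operator norm of $U$ is at most $\vartheta:=1-c\gamma$. Hence $G(t)\le d\,\vartheta^t$.

Let $\rho_t(x,x')=\mathbb E|S_t(x)-S_t(x')|$, which is a continuous pseudo-distance. By Lemma 4.5,
$$\iint\rho_t^2\,d\mu\,d\mu\le4\sum_{s\ge0}G(t+s)\le\frac{4d\,\vartheta^t}{1-\vartheta}.$$
Let $L$ bound the densities of $P(x,\cdot)$ with respect to $\mu$, for $x\in K$. We have $\rho_{t+1}(x,x')=\mathbb E\rho_t(S_1x,S_1x')$. The triangle inequality through an independent point of law $\mu$ then gives
$$\sup_{K\times K}\rho_{t+1}\le2L\iint\rho_t\,d\mu\,d\mu .$$
With $r=\vartheta^{1/4}$, the series $\rho=\sum_{t\ge0}r^{-t}\rho_t$ therefore converges uniformly. Its sum is a continuous distance with $\rho\ge\mathbb B_0$, and
$$\Phi(\rho)(x,x')\le\mathbb E\rho(S_1x,S_1x')\le r\rho(x,x').\tag{14}$$
Here $r\le1-c\gamma/4$, which depends on neither $d$ nor $L$.

Conversely, suppose that $\rho\ge\mathbb B_0$ and $\Phi(\rho)\le r\rho$. The function $u_1=\sigma_1^{-2}Pu_1$ is smooth, so $|u_1(x)-u_1(x')|\le L'\rho(x,x')$ on $K$ for some $L'$. As in Proposition 2.1, iteration gives
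$$\sigma_1^{2t}\,|u_1(x)-u_1(x')|\le L'r^t\rho(x,x').$$
Letting $t\to\infty$ shows that $r\ge\sigma_1^2$. ∎

## C. Proof of Theorem 3.2 (Singular Vectors)

Let $W$ be a real Brownian motion. For $r,h\ge0$, let $\omega_h(r)$ be the probability that $r+2W$ stays positive on $[0,h]$. This function is nondecreasing in $r$, and $\omega_0(r)=\mathbf 1_{r>0}$. The reflection principle gives $\omega_h(r)\le r/\sqrt{2\pi h}$. We claim that
$$\mathbb A(y,y')\le\omega_h(|y-y'|)\quad\Longrightarrow\quad\Phi_A(\mathbb A)(x,x')\le\omega_{h+1}(|x-x'|).\tag{15}$$

For $0\le s<1$, let $g_s(z)=\int e^{-|z-y|^2/(2(1-s))}d\beta(y)$. Consider a $d$-dimensional Brownian motion with added drift $\nabla\log g_s$, started at $x$. This is a Doob transform, and it converges as $s\to1$ to a point of law $a_x$. The drift is Lipschitz on compact time intervals of $[0,1)$. By Prékopa's theorem,
$$\langle\nabla\log g_s(z)-\nabla\log g_s(z'),z-z'\rangle\le0 .$$
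Couple the processes started at $x$ and $x'$ by reflection until they meet, and keep them together afterwards (Lindvall and Rogers, 1986). Before meeting, their distance has nonpositive drift and martingale part $2W$. It is thus dominated by $|x-x'|+2W$, stopped at zero. The Markov property of $W$ gives (15). The same argument applies to $\Phi_B$.

Since $\mathbb B\le\omega_0(\mathbb B_0)$, we obtain $\Phi^s(\mathbb B)\le\omega_{2s}(\mathbb B_0)\le\mathbb B_0/\sqrt{4\pi s}$. Applying $\Phi^t$ proves the first claim.

For a singular vector, take $s=\lceil1/\gamma_1\rceil$. As $\gamma_1\le1/2$, we have $(1-\gamma_1)^{-1/\gamma_1}\le4$. Hence $\Lambda^{-s}\le8$ and $\Lambda^{-t}\le4$, so
$$\mathbb B=\Lambda^{-s-t}\,\Phi^{s+t}(\mathbb B)\le\frac{32}{\sqrt{4\pi}}\sqrt{\gamma_1}\,\mathbb B_t\le10\sqrt{\gamma_1}\,\mathbb B_t .$$
Inequality (2) now follows from Theorem 2.2. ∎

## D. Proof of Theorem 3.3 (Finite Datasets)

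Almost surely, the empirical measures converge weakly to $\alpha$ and $\beta$. Their integrals then converge uniformly over every compact family of continuous functions on $K$ or $K'$. In particular, $\hat a_x\to a_x$ and $\hat b_y\to b_y$ in the Euclidean $W_1$ distance, uniformly in $x\in K$ and $y\in K'$.

On compact sets, the OT value for a continuous cost is uniformly continuous in the marginals. It is also $1$-Lipschitz in the cost for the supremum norm. Thus $\hat\Phi(\hat{\mathbb B})\to\Phi(\mathbb B)$ uniformly whenever $\hat{\mathbb B}\to\mathbb B$ uniformly and $\mathbb B$ is continuous.

**Part 1.** By induction, $\hat{\mathbb Q}_t\to\mathbb Q_t$ and $\hat{\mathbb L}_t\to\mathbb L_t$ uniformly. The measure $\sum_j\hat w_j\delta_{\hat\sigma_j^2}$ on $[0,1]$ has moments $\langle\hat f,\hat P^s\hat f\rangle_{L^2(\hat\mu)}$, where $\hat f$ is the centered identity map. These moments converge to their population values, so the measures converge weakly. As $\kappa$ extends continuously to $0$, the empirical right-hand side of (1) converges too. Its limit is positive, which gives the claim.

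**Part 2.** The converse argument in Appendix B gives $\hat\Lambda\ge\hat\sigma_1^2$. Testing the Rayleigh quotient of $\hat P$ on $u_1$, centered under $\hat\mu$, gives $\liminf\hat\sigma_1\ge\sigma_1$. It remains to prove that $\limsup\hat\Lambda\le r$, with $r$ and $\rho$ as in (14).

Fix $\eta>0$ and define a continuous distance on $K'$ by
$$\rho'(y,y')=\mathbb E\rho(S^By,S^By')+\eta|y-y'| .$$
Then $\Phi_B(\rho)\le\rho'$ and $\Phi_A(\rho')\le(r+\eta)\rho$. The functions that are $1$-Lipschitz for $\rho'$ and vanish at a fixed point form a compact family. Over this family and over $x\in K$, the gradient $\nabla\hat Af(x)=\operatorname{Cov}_{\hat a_x}(f,y)$ converges uniformly to $\nabla Af(x)$. Kantorovich duality and the convexity of $K$ give
$$\hat\Phi_A(\rho')(x,x')\le\Phi_A(\rho')(x,x')+o(1)\,|x-x'|\le\big(r+\eta+o(1)\big)\rho(x,x').$$
In the same way, $\hat\Phi_B(\rho)\le(1+o(1))\rho'$, because $\rho'(y,y')\ge\eta|y-y'|$. Restricting $\rho$ to the sample points gives $\limsup\hat\Lambda\le r+\eta$. Let $\eta\to0$.

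**Part 3.** Extend $\hat{\mathbb B}$ to $K\times K$ by the formula $\hat\Lambda^{-1}\hat\Phi(\hat{\mathbb B})$. The extension is a pseudo-distance that satisfies the same eigenvalue equation. It is at most $\hat\Lambda^{-1}$ times the total variation distance between $\hat a_x$ and $\hat a_{x'}$. That distance is bounded by $|x-x'|$ times a constant depending only on $K'$, and $\liminf\hat\Lambda\ge\sigma_1^2>0$.

The extensions are thus eventually uniformly Lipschitz, and the Arzelà–Ascoli theorem applies. The eigenvalue equation passes to the limit along subsequences on which $\hat\Lambda$ converges. The sample points become dense in $K$, so every limit has supremum $1$. ∎
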